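# Sharp Mesh Dependence of Preconditioned Descent Algorithms for the p-Laplacian

Claude

*Autonomous unpublished manuscript*

We study the descent method of Huang, Li and Liu for the finite element p-Laplacian, which combines a Laplacian preconditioner with weight $\epsilon+|\nabla u_n|^{p-2}$ and exact line search. Its convergence rate was asserted to be mesh-independent. We show that this fails for every $p>2$ and every fixed $\epsilon>0$, and we find the true worst-case dependence for linear elements on quasi-uniform meshes in $\mathbb R^d$.

Let $\gamma=d(p-2)/(2p-2)$. If $N_hh^\gamma\to\infty$, then $N_h$ steps suffice for all data in the energy spaces. If $N_hh^\gamma\to0$, then for a Baire-generic load and initial value the first $N_h$ iterates collapse onto the initial value along a subsequence of meshes. In the plane, for every bounded load, a generic initial value stagnates in the same sense for $h^{-\gamma'}$ steps whenever $\gamma'<2(p-2)/(3p-2)$. These results also hold for Newton's method with exact line search on the regularized energy. For $1<p<2$, any number of descent steps tending to infinity suffices.

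**KEY WORDS:** p-Laplacian; finite elements; preconditioned descent; Newton's method; mesh independence; lower bounds.

**SUBJECT CLASSIFICATION:** 65N30; 65N22; 49M15.

## 1. INTRODUCTION

This paper is concerned with the iterative solution of the finite element equations for

$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polyhedron and, except in Sect. 5.2, $2<p<\infty$. The discrete solution minimizes a convex energy $J$ over a finite element space $V_0^h$. One would like to compute it with a number of linear solves that does not grow under refinement.

For this purpose Huang, Li and Liu [10, Algorithm 2] proposed the iteration $u_{n+1}=u_n+\alpha_nw_n$, where

$$\int_\Omega(\epsilon+|\nabla u_n|^{p-2})\nabla w_n\cdot\nabla\varphi=-J'(u_n)\varphi\qquad\forall\varphi\in V_0^h \tag{1.2}$$

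and $\alpha_n$ comes from exact line search. They derived the bound $Cn^{-p/(p-2)}$ for the energy error and stated that it is mesh-independent. However, their inequality (3.16) bounds $J''$ along the search line by a multiple of the form in (1.2), and they do not show that this multiple is uniform in $h$. Preconditioned descent remains a benchmark for new solvers [4, 6].

Balci, Diening and Storn [4, Sect. 7.3] observed numerically that (1.2) does depend on the mesh. They developed a dual Kačanov scheme instead, following the work [7] for $p<2$. Mesh independence of preconditioned descent is known when a higher-order term controls the p-Laplacian [8]. A barrier method with polynomial complexity is given in [12].

For $\ell_p$ regression with $m$ terms, Adil, Peng and Sachdeva [1] analyzed a method close to (1.2), with an adaptive $\epsilon$. They bounded its iteration count by $m^{(p-2)/(2p-2)}$ times a logarithm; see also [2]. To our knowledge, no lower bound has been proved for (1.2).

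We show that, for bounded data and a fixed small tolerance, the worst-case number of steps of (1.2) on quasi-uniform meshes has the exact order

$$h^{-\gamma},\qquad \gamma=\frac{d(p-2)}{2(p-1)}. \tag{1.3}$$

In the plane this approaches $h^{-1}$ for large $p$. The upper bound (Theorem 1) has the exponent of [1] and rests on the same comparison of norms. The lower bounds are our main results:

- For generic data, $o(h^{-\gamma})$ steps make no progress along a subsequence of meshes (Theorem 2).
- In the plane, a polynomial delay with a smaller exponent occurs for every bounded load, including $f=1$, and a generic initial value (Theorem 3).

Such initial values exist arbitrarily close to the solution in $W^{1,p}$. The proofs also cover Newton's method with exact line search for the regularized energy. The classical mesh independence principle [3] does not apply there, because the Hessian is not an isomorphism from $W_0^{1,p}$ onto its dual.

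A single place where $\nabla w_n$ concentrates forces a short step. That step tends to raise the weight there and remove the concentration, so a long delay needs a new obstruction at every step. We obtain these obstructions from Brouwer's theorem, which gives an initial value whose $k$th iterate has a prescribed shape on the $k$th of many disjoint balls. A maximal inequality for the iterates makes the argument uniform in $h$.

Section 4 contains two elementary counterexamples with $f=1$. Section 5 gives a remedy on convex polygons and treats $p<2$.

## 2. PRELIMINARY

Let $q=p/(p-1)$ and $V=W_0^{1,p}(\Omega)$, with norm $\|v\|=\|\nabla v\|_{L^p}$ and dual norm $\|\cdot\|_*$. Let $T^h$ be any quasi-uniform family of conforming simplicial meshes, whose maximal diameter $h$ runs through a sequence tending to zero. We denote by $V_0^h\subset V$ the continuous piecewise linear functions, by $I_h$ nodal interpolation, and by $\Pi_h:V\to V_0^h$ the Scott–Zhang projection [14]. Thus $\Pi_hv\to v$ for each $v\in V$.

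If $v$ is affine on an element $K$ and $0\le\chi\le1$ is Lipschitz, then

$$\|\nabla I_h(\chi v)\|_{L^r(K)}\le C\big(\|\nabla v\|_{L^r(K)}+\|\nabla\chi\|_{L^\infty}\|v\|_{L^r(K)}\big),\qquad r=2,p. \tag{2.1}$$

Fix $\epsilon>0$. For $f\in V^*$ and parameters $\epsilon_0,b$ specified below, set

$$J(v)=\int_\Omega\Big(\frac1p|\nabla v|^p+\frac{\epsilon_0}2|\nabla v|^2\Big)-\langle f,v\rangle,\qquad A(\xi)=(\epsilon_0+|\xi|^{p-2})\xi,$$

$$a(\xi)=\epsilon+|\xi|^{p-2},\qquad B(\xi)=a(\xi)I+b|\xi|^{p-4}\xi\otimes\xi,\qquad B(0)=\epsilon I.$$

Let $u$ and $u^h$ minimize $J$ over $V$ and $V_0^h$. It is standard that $u^h\to u$ in $V$. For $v\in V_0^h$ define $w(v)\in V_0^h$ by

$$\int_\Omega B(\nabla v)\nabla w(v)\cdot\nabla\varphi=\langle f,\varphi\rangle-\int_\Omega A(\nabla v)\cdot\nabla\varphi\qquad\forall\varphi\in V_0^h. \tag{2.2}$$

Let $\alpha(v)$ minimize $J(v+\alpha w(v))$ over $\alpha\ge0$, with $\alpha(u^h)=0$. By strict convexity, $\alpha(v)$ is continuous in $(f,v)$ wherever $v\ne u^h$. Given an initial value $v_0\in V$, the iteration is

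$$u_0^h=\Pi_hv_0,\qquad u_{n+1}^h=u_n^h+\alpha(u_n^h)\,w(u_n^h). \tag{2.3}$$

We consider two choices of the parameters.

**Algorithm D.** Take $\epsilon_0=0$ and $b=0$. This is (1.2).

**Algorithm N.** Take $\epsilon_0=\epsilon$ and $b=p-2$. This is Newton's method with exact line search. For $\epsilon=1$ the energy is the one used for elastic-plastic torsion in [10, Sect. 5].

All results of Sect. 3 hold for both algorithms. We often omit the superscript on $u_n^h$. Constants $c,C>0$ may depend on $p,\epsilon,\Omega$, the quasi-uniformity constants and the stated bounds on the data. They never depend on $h$ or on the number of steps.

Write $\|\varphi\|_v^2=\int B(\nabla v)\nabla\varphi\cdot\nabla\varphi$ and $E(v)=\|w(v)\|_v^2=-J'(v)w(v)$. We have $aI\le B\le(p-1)aI$ and $|A(\xi)|\le a(\xi)|\xi|$. The usual inequalities for the p-Laplacian (see [5]) give

$$c\|\varphi\|^p\le J(v+\varphi)-J(v)-J'(v)\varphi\le C\big(\|\varphi\|_v^2+\|\varphi\|^p\big). \tag{2.4}$$

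For $v$ in a bounded subset of $V$, Hölder's inequality gives

$$\sqrt\epsilon\,\|\nabla\varphi\|_{L^2}\le\|\varphi\|_v\le C\|\varphi\|,\qquad\Big|\int_\Omega A(\nabla v)\cdot\nabla\varphi\Big|\le C\|\varphi\|_v. \tag{2.5}$$

In particular, $E(v)\le C$ for such $v$ if $f\in H^{-1}(\Omega)$. By (2.4), any step $\alpha\ge0$ that does not increase $J$ satisfies

$$c\,\alpha^p\|w(v)\|^p\le\alpha E(v). \tag{2.6}$$

Iterates produced by such steps stay bounded in $V$, by coercivity.

Given positive integers $N_h$, we say that the iteration **stagnates for $N_h$ steps** if

$$v_0\ne u\qquad\text{and}\qquad\liminf_{h\to0}\ \max_{0\le n\le N_h}\|u_n^h-v_0\|=0. \tag{2.7}$$

A set is *residual* if it contains a countable intersection of dense open sets. This is what we mean by generic.

## 3. CONVERGENCE AND STAGNATION OF THE ALGORITHMS

### 3.1. An Upper Bound

Let $e_n=J(u_n)-J(u^h)$. We shall use the following consequence of the convexity of $x^{-s}$, $s>0$:

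$$0<e_{n+1}\le e_n-ce_n^{1+s}\quad\Longrightarrow\quad e_{n+1}^{-s}\ge e_n^{-s}+cs. \tag{3.1}$$

**Theorem 1.** Let $\|f\|_*\le R$ and $\|u_0\|\le R$. Then for $n\ge1$,

$$e_n\le Cn^{-p/(p-2)}+C\exp(-c\,nh^\gamma).$$

Hence, if $N_hh^\gamma\to\infty$, then $u^h_{N_h}\to u$ in $V$ for every $(f,v_0)\in V^*\times V$.

*Proof.* Put $E_n=E(u_n)$. Applying (2.4) and (2.5) to $\varphi=u^h-u_n$ gives

$$e_n\le CE_n^{1/2}\|\varphi\|-c\|\varphi\|^p\le CE_n^{q/2}.$$

The inverse inequality gives $\|w(u_n)\|^p\le Ch^{-d(p-2)/2}E_n^{p/2}$. Thus for all $\alpha\ge0$,

$$e_n-e_{n+1}\ge\alpha E_n-C\alpha^2E_n-C\alpha^ph^{-\gamma(p-1)}E_n^{p/2}.$$

Taking $\alpha$ to be a small multiple of $\min\{1,h^\gamma E_n^{q/2-1}\}$, we obtain

$$e_n-e_{n+1}\ge c\min\{e_n^{2/q},\,h^\gamma e_n\}.$$

One of the two terms attains the minimum in at least half of the first $n$ steps. If it is the first, use (3.1) with $s=(p-2)/p$. If it is the second, the exponential bound follows. The last assertion follows from $c\|u_n-u^h\|^p\le e_n$. □

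### 3.2. Prescribing the Iterates

We begin with the maximal inequality. The maximum in it is taken inside the integral.

**Lemma 1.** Let $f=f_0+f_1$ with $\|f_0\|_{H^{-1}}\le R$ and $\|f_1\|_*\le\tau\le1$. Let $u_0\in V_0^h$ with $\|u_0\|\le R$. Let $u_{n+1}=u_n+\alpha_nw_n$, where $w_n=w(u_n)$, and suppose that

$$\alpha_n\ge0,\qquad J(u_{n+1})\le J(u_n),\qquad\sum_{n<N}\alpha_n\le\tau.$$

Then

$$\sum_{n<N}\alpha_n^p\|w_n\|^p+\int_\Omega\max_{n\le N}|\nabla(u_n-u_0)|^p\le C\tau. \tag{3.2}$$

*Proof.* Put $S=\sum_{n<N}\alpha_nE(u_n)$, so that $\sum\alpha_nE(u_n)^{1/2}\le(\tau S)^{1/2}$. The terms of $S$ containing $f_1$ telescope. By (2.5),

$$S=\langle f_1,u_N-u_0\rangle+\sum_{n<N}\alpha_n\Big(\langle f_0,w_n\rangle-\int_\Omega A(\nabla u_n)\cdot\nabla w_n\Big)\le C\tau+C(\tau S)^{1/2}.$$

Hence $S\le C\tau$, and (2.6) bounds the first term of (3.2).

Fix a point of $\Omega$. Write $\xi_n=\nabla u_n$, $\delta_n=\xi_{n+1}-\xi_n$ and $F_n=|\xi_n|^{(p-2)/2}\xi_n$. Call the index $k$ *long* if $|\delta_k|>|\xi_k|$. Then

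$$|F_k|+|F_{k+1}|\le C|\delta_k|^{p/2}\ \text{ if $k$ is long},\qquad|F_{k+1}-F_k|\le Ca(\xi_k)^{1/2}|\delta_k|\ \text{ otherwise}.$$

If $i$ and $j$ are the first and last long indices below $n$, we use

$$|F_n-F_0|\le|F_n-F_{j+1}|+|F_{j+1}|+|F_i|+|F_i-F_0|.$$

The first and last differences involve no long index. If there is no long index at all, we simply sum the increments. In both cases

$$|\xi_n-\xi_0|^{p/2}\le C|F_n-F_0|\le C\sum_{k<N}a(\xi_k)^{1/2}|\delta_k|+C\Big(\sum_{k<N}|\delta_k|^p\Big)^{1/2}.$$

The right side does not depend on $n$, and its $L^2$ norm is at most $C(\tau S)^{1/2}+C\tau^{1/2}$. □

For an open ball $D$, let $jD$ be the concentric ball with $j$ times the radius.

**Lemma 2.** For every $R$ there is a constant $C_0$ with the following property. Let $f$ and $\tau>0$ be as in Lemma 1, and let $\bar u\in V_0^h$ with $\|\bar u\|\le R$. Let $D_0,\dots,D_{N-1}$ be balls of radius $r\ge h$ such that the $4D_k$ are disjoint subsets of $\Omega$. Let $U_k\in V_0^h$ vanish outside $4D_k$, and put

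$$\eta^p=\tau+\sum_k\int_{4D_k}\big(|\nabla\bar u|^p+|\nabla U_k|^p\big).$$

Assume that, for some $P>0$:

1. $\|w(v)\|\ge P$ whenever $v\in V_0^h$, $\|v\|\le R+1$, and $v-U_k$ is constant on $D_k$ for some $k$;
2. $P^p>C_0(N/\tau)^{p-1}$;
3. $C_0\eta<\min\{1,\|\bar u-u^h\|\}$.

Then there is a $u_0\in V_0^h$ whose iterates (2.3) satisfy $\|u_n-\bar u\|\le C_0\eta$ for $0\le n\le N$.

*Proof.* Choose cut-off functions $\chi_k$ equal to 1 on $2D_k$ and 0 outside $3D_k$, with $|\nabla\chi_k|\le1/r$. For $v\in V_0^h$ let $Q_kv=I_h(\chi_k(v-m_k))$, where $m_k$ is the mean of $v$ over $4D_k$. Then $Q_kv$ vanishes outside $4D_k$, and $v-Q_kv$ is constant on $D_k$. By (2.1) and Poincaré's inequality, $\|Q_kv\|\le C\|\nabla v\|_{L^p(4D_k)}$.

Starting from $u_0\in V_0^h$, run the iteration with the capped steps

$$\alpha_n=\min\Big\{\alpha(u_n),\ \tau-\sum_{k<n}\alpha_k\Big\}.$$

By convexity these steps do not increase $J$. Define

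$$\Phi(u_0)=\bar u+\sum_{k<N}\big(U_k-Q_k(\bar u+u_k-u_0)\big).$$

Suppose that $\|u_0-\bar u\|\le1$. Since the balls are disjoint, Lemma 1 gives

$$\sum_k\int_{4D_k}|\nabla(u_k-u_0)|^p\le C\tau.$$

Hence there is a $C_1=C_1(R)$ such that

$$\|\Phi(u_0)-\bar u\|\le C_1\eta,\qquad\max_{n\le N}\|u_n-u_0\|\le C_1\eta.$$

Take $C_0\ge2C_1$. By assumption 3, $\Phi$ maps the ball $\|u_0-\bar u\|\le C_1\eta$ of $V_0^h$ into itself. Moreover, iterates starting in this ball never equal $u^h$, so $\Phi$ is continuous on it. Brouwer's theorem provides a fixed point $u_0$.

For this $u_0$ we have, on $4D_k$,

$$u_k-U_k=(\bar u+u_k-u_0)-Q_k(\bar u+u_k-u_0).$$

This is constant on $D_k$. Thus $\|w_k\|\ge P$ for every $k<N$. Hölder's inequality, (3.2) and assumption 2 now give

$$\sum_{n<N}\alpha_n\le N^{1/q}(C\tau)^{1/p}/P<\tau,$$

provided $C_0$ is large enough. The cap was therefore never active, and the $u_n$ are the iterates (2.3). □

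### 3.3. The Sharp Threshold

**Theorem 2.** Let $N_hh^\gamma\to0$. Then the iteration stagnates for $N_h$ steps for all $(f,v_0)$ in a residual subset of $V^*\times V$.

*Proof.* Let $O_j$ be the set of pairs $(f,v_0)$ such that, for some $h<1/j$,

$$\|u_n^h-v_0\|<1/j\quad\text{and}\quad u_n^h\ne u^h\qquad(0\le n\le N_h).$$

This set is open, by continuity of the iteration on each mesh. The pairs with $v_0\ne u$ form a dense open set. It therefore suffices to show that each $O_j$ is dense.

Take $f_0\in L^\infty(\Omega)$, and take $\bar v\in V$ different from the solution for the load $f_0$. Such pairs are dense. Fix a small $\tau>0$, and put $\bar u=\Pi_h\bar v$ and $N=N_h$.

Since $Nh^d\to0$, for small $h$ we can choose $N$ nodes such that the balls $D_k$ of radius $h$ around them are as in Lemma 2. Let $\phi_k$ be the corresponding nodal basis functions. Set $U_k=0$ and $f=f_0+f_1$, where

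$$\langle f_1,\varphi\rangle=sh\sum_k\int_\Omega\nabla\phi_k\cdot\nabla\varphi,\qquad s=c\,\tau(Nh^d)^{-1/q}.$$

For a suitable $c$ we have $\|f_1\|_*\le\tau$.

If $v\in V_0^h$ is constant on $D_k$, it is constant on the support of $\phi_k$. Testing (2.2) with $\phi_k$ then gives

$$\epsilon\int_\Omega\nabla w(v)\cdot\nabla\phi_k=\langle f,\phi_k\rangle\ge csh^{d-1}-Ch^d.$$

Since $s\to\infty$ and $\|\nabla\phi_k\|_{L^q}\le Ch^{d/q-1}$, assumption 1 of Lemma 2 holds with $P=csh^{d/p}$. This means that

$$P^p=c\,\tau^pN^{1-p}h^{-d(p-2)}.$$

Assumption 2 therefore becomes

$$(Nh^\gamma)^{2(p-1)}<c\,\tau^{2p-1}, \tag{3.3}$$

which holds for small $h$.

The total volume of the balls tends to zero and $\bar u\to\bar v$ in $V$, so $\eta^p\to\tau$. By monotonicity, adding $f_1$ changes the discrete solution by at most $C\tau^{1/(p-1)}$. Hence assumption 3 holds if first $\tau$ and then $h$ is small.

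Let $u_0$ be given by Lemma 2. Since $\Pi_hu_0=u_0$, the pair $(f,u_0)$ belongs to $O_j$ when $\tau$ and $h$ are small. It can be made arbitrarily close to $(f_0,\bar v)$. □

**Corollary 1.** Fix a sufficiently small tolerance $\delta>0$. Consider the largest number of steps needed to reach $e_n\le\delta$, over all data with $\|f\|_*\le1$ and $\|u_0\|\le1$. On every sufficiently fine mesh this number lies between $ch^{-\gamma}$ and $C(\delta)h^{-\gamma}$.

*Proof.* The upper bound is Theorem 1. For the lower bound, repeat the last construction with $f_0=0$, $\|\bar v\|=1/2$ and a fixed small $\tau$. Condition (3.3) permits $N=\lfloor ch^{-\gamma}\rfloor$. The first $N$ iterates stay at distance at least $1/4$ from $u^h$, so (2.4) bounds their energy errors from below. □

### 3.4. Bounded Loads

The obstructions above came from a rough load. We now produce them from the iterate alone. The weight will consist of good conductors that touch at points, a configuration known to create singularities [11]. A system of rings screens it from the unknown behavior of the iterate elsewhere.

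**Lemma 3.** Let $d=2$, $f\in L^\infty(\Omega)$, $R>0$ and $0<\beta<1$. Put

$$\ell=h^\beta,\qquad\lambda=\log(1/h),\qquad\Lambda=\lambda^{4/(p-2)}.$$

Let $h$ be small, and let $D$ be a disc of radius $2\ell$ with $4D\subset\Omega$. There is a $U_D\in V_0^h$, vanishing outside $4D$ and with $|\nabla U_D|\le C\Lambda$, such that

$$\|w(v)\|\ge c\,\frac{\ell\,h^{2/p-1}}{\Lambda\lambda^6} \tag{3.4}$$

whenever $v\in V_0^h$, $\|v\|\le R$, and $v-U_D$ is constant on $D$.

*Proof.* Center the coordinates at $D$, and divide lengths and function values by $\ell$. Gradients are unchanged, the load becomes $\ell f$, and the mesh size becomes $\hat h=h/\ell$. Writing $\mathbb D_r=\{|y|<r\}$, the disc $D$ becomes $\mathbb D_2$. Put $\delta=1/\Lambda$. Both $\ell$ and $\hat h$ tend to zero faster than any power of $1/\lambda$.

*Step 1: the profile.* Identify the plane with $\mathbb C$. On $\mathbb D_1$ use the conformal coordinates

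$$s+i\theta=\log\frac{1+y}{1-y},\qquad s\in\mathbb R,\quad|\theta|<\pi/2.$$

Then $|\nabla s|=|\nabla\theta|=\rho:=2/|1-y^2|$. Let

$$G=\{\pi/6<|\theta|<\pi/3\},\qquad H=\mathbb D_1\setminus\overline G.$$

The set $H$ consists of a lens and two crescents, which meet at $\pm1$.

Let $m=\lceil\lambda^2\rceil$, $t=1/(2m)$ and $r_j=1+2jt$ for $0\le j\le m$. Define a continuous function $U$ as follows. It vanishes for $|y|\ge2$. For $1<|y|<2$ it is radial, with $\partial_rU=0$ on the *flat* rings $r_j<|y|<r_j+t$ and $\partial_rU=-\Lambda$ on the *steep* rings $r_j+t<|y|<r_{j+1}$. In $\mathbb D_1$,

$$U=\Lambda/2+\delta(1-|y|^2)+\Lambda\operatorname{dist}(y,\mathbb R^2\setminus H).$$

Let $U_D$ be $I_hU$, scaled back.

On each component of $H$, the distance function is the minimum of the distances to two circles whose centers lie outside the closure of that component. Hence $|D^2U|\le C\Lambda$ off a set $\Gamma$ consisting of the ring boundaries and finitely many fixed smooth arcs in $\overline{\mathbb D}_1$. These arcs include $\partial G$.

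Let $Z$ be the closed $\hat h$-neighborhood of $\Gamma$, so that $|Z|\le Cm\hat h$. On $\mathbb D_2$ we have $|\nabla v|\le C\Lambda$. On $\mathbb D_2\setminus Z$ we have $|\nabla v-\nabla U|\le C\Lambda\hat h\le\delta^2$. Write $a=a(\nabla v)$ and $B=B(\nabla v)$. Then $|B|\le C\lambda^4$ on $\mathbb D_2$, and outside $Z$,

$$\begin{aligned}&\big||\nabla v|-\Lambda\big|\le3\delta,\quad a\ge c\lambda^4&&\text{in $H$ and the steep rings},\\&|\nabla v|\le3\delta,\quad|B-\epsilon I|\le C\lambda^{-4}&&\text{in $G$ and the flat rings}.\end{aligned} \tag{3.5}$$

*Step 2: an equation with a small source.* Put

$$\kappa=\frac{\epsilon_0+\lambda^4}{\epsilon+(1+b)\lambda^4},\qquad\mu=\kappa\epsilon-\epsilon_0,\qquad z=w(v)+\kappa v.$$

As $h\to0$, $\mu$ tends to $\epsilon$ for Algorithm D and to $\epsilon(2-p)/(p-1)$ for Algorithm N. Both limits are nonzero. Since $B(\xi)\xi=(\epsilon+(1+b)|\xi|^{p-2})\xi$, equation (2.2) becomes

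$$\int B\nabla z\cdot\nabla\varphi=\int\sigma\cdot\nabla\varphi+\ell\int f\varphi,\qquad\sigma=\mu\big(1-\lambda^{-4}|\nabla v|^{p-2}\big)\nabla v, \tag{3.6}$$

for all discrete test functions $\varphi$.

By (3.5), $|\sigma|\le C\delta$ on $\mathbb D_2\setminus Z$. Also $|\sigma|\le C\Lambda$ on $\mathbb D_2$. Thus $\|\sigma\|_{L^2(\mathbb D_2)}\le C\delta$. Let $Y_j=\int_{\mathbb D_{r_j}}a|\nabla z|^2$. In the original variables $E(v)\le C$ and $\|v\|_v\le C$, so $Y_m\le C\ell^{-2}$.

*Step 3: screening.* For $j<m$, let $X_j=\mathbb D_{r_{j+1}}\setminus\mathbb D_{r_j}$. Let $X_j'$ be the middle third of its steep ring, and let $c_j$ be the mean of $z$ over $X_j'$. Integration along radii, followed by Poincaré's inequality on $X_j'$, gives

$$\int_{X_j}|z-c_j|^2\le Ct^2\int_{X_j}|\nabla z|^2+C\int_{X_j'}|\nabla z|^2\le Ct^2(Y_{j+1}-Y_j).$$

In the last step we used $a\ge c\lambda^4\ge ct^{-2}$ on $X_j'$.

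Let $\chi$ be radial and decrease linearly from 1 to 0 across the middle third of the flat ring in $X_j$. Put $\varphi=I_h(\chi(z-c_j))$. Then $\varphi=z-c_j$ on $\mathbb D_{r_j}$, and $a=\epsilon$ on all elements where $\chi$ is not constant. By (2.1),

$$\int_{|y|>r_j}a|\nabla\varphi|^2\le C(Y_{j+1}-Y_j).$$

The right side of (3.6) is at most $C\delta\|\nabla\varphi\|_{L^2}$. Young's inequality therefore yields

$$Y_j\le C(Y_{j+1}-Y_j+\delta^2).$$

As in Widman's hole-filling argument [15], this means $Y_j\le\vartheta(Y_{j+1}+\delta^2)$ with a fixed $\vartheta<1$. Since $m\ge\lambda^2$,

$$\int_{\mathbb D_1}a|\nabla z|^2\le C\vartheta^m\ell^{-2}+C\delta^2\le C\delta^2. \tag{3.7}$$

*Step 4: concentration.* Let $M=\|\nabla z\|_{L^\infty(\mathbb D_2)}$ and $\omega=\rho(1+|s|)$. Summation over dyadic annuli about $\pm1$ gives

$$\int_{\mathbb D_1\cap Z}\omega\le C\hat h\lambda^2,\qquad\int_{\mathbb D_1\setminus Z}\omega^2\le C\lambda^3. \tag{3.8}$$

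Define $g=\min\{\pi/6,(\pi/3-|\theta|)_+\}$ in $\mathbb D_1$, and $g=0$ elsewhere. Then $\nabla g=-\operatorname{sgn}(\theta)\nabla\theta$ in $G$, and $\nabla g=0$ almost everywhere outside $G$. We have

$$\|\nabla(I_hg-g)\|_{L^1}\le C\hat h\lambda. \tag{3.9}$$

Indeed, the elements within distance $2\hat h$ of $\pm1$ contribute at most $C\hat h$. On the other elements meeting $\partial G$ the integrand is at most $C\rho$. On the remaining elements it is at most $C\hat h\rho^2$.

Let $k(\theta)$ be a fixed Lipschitz function which equals $-\operatorname{sgn}\theta$ for $\pi/6\le|\theta|\le\pi/3$ and vanishes at $\pm\pi/2$. Then $\Psi=s\,k(\theta)$ belongs to $W_0^{1,1}(\mathbb D_1)$, and $|\nabla\Psi|\le C\omega$. With $\nabla^\perp=(-\partial_2,\partial_1)$, the Cauchy–Riemann equations give $\nabla^\perp\Psi=\nabla g$ in $G$. Since $\int_{\mathbb D_1}\nabla z\cdot\nabla^\perp\Psi=0$, it follows from (3.5), (3.7) and (3.8) that

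$$\Big|\int_G\nabla z\cdot\nabla g\Big|\le C\int_H|\nabla z|\,\omega\le C\delta\lambda^{-1/2}+CM\hat h\lambda^2.$$

The same three estimates give

$$\Big|\int_G(B-\epsilon I)\nabla z\cdot\nabla g\Big|\le C\delta\lambda^{-5/2}+CM\hat h\lambda^6.$$

Together with (3.9), these imply

$$\Big|\int B\nabla z\cdot\nabla I_hg\Big|\le C\delta\lambda^{-1/2}+CM\hat h\lambda^6. \tag{3.10}$$

On the other hand, $\sigma=\mu\delta\nabla(1-|y|^2)+o(\delta)$ uniformly on $G\setminus Z$. By (3.8) and (3.9), the right side of (3.6) with $\varphi=I_hg$ equals

$$\mu\delta\int_G\nabla(1-|y|^2)\cdot\nabla g+o(\delta).$$

The integral is a fixed positive number, because both $g$ and

$$1-|y|^2=\frac{2\cos\theta}{\cosh s+\cos\theta}$$

strictly decrease with $|\theta|$ in $G$, and $g$ does not depend on $s$. Comparing with (3.10), we obtain $M\ge c\delta/(\hat h\lambda^6)$.

Since $|\nabla(z-w(v))|\le C\Lambda$ on $\mathbb D_2$, the same lower bound, with a smaller $c$, holds for $|\nabla w(v)|$ on some element. In the original variables this element has area at least $ch^2$. This proves (3.4). □

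**Theorem 3.** Let $d=2$, let $f\in L^\infty(\Omega)$ be arbitrary, and let

$$0<\gamma'<\frac{2(p-2)}{3p-2}.$$

Then the iteration stagnates for $N_h=\lceil h^{-\gamma'}\rceil$ steps for all $v_0$ in a residual subset of $V$.

*Proof.* Define $O_j\subset V$ as in the proof of Theorem 2, now with $f$ fixed. Again we need only prove density. The bound on $\gamma'$ allows us to choose $\beta\in(0,1)$ with

$$2\beta>\gamma',\qquad p-2-p\beta>\gamma'(p-1). \tag{3.11}$$

Take $\bar v\ne u$ and a small $\tau>0$. Put $\bar u=\Pi_h\bar v$, $N=N_h$, $f_0=f$ and $f_1=0$.

The first inequality in (3.11) gives $N\ell^2\Lambda^p\to0$. Hence there is room for $N$ discs $D_k$ of radius $2\ell$ as in Lemma 2. With $U_k=U_{D_k}$ we also have $\eta^p\to\tau$, so assumption 3 holds for small $\tau$ and $h$.

Lemma 3, with $R+1$ in place of $R$, gives assumption 1 with

$$P^p=c\,h^{-(p-2-p\beta)}(\Lambda\lambda^6)^{-p}.$$

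Assumption 2 follows, for small $h$, from the second inequality in (3.11). Lemma 2 now yields elements of $O_j$ arbitrarily close to $\bar v$. □

## 4. EXPLICIT EXAMPLES

The data in Sect. 3 are not explicit. If no lower bound on the length of the delay is required, very simple data suffice, and the line search need not be exact.

**Theorem 4.** Let $f\in H^{-1}(\Omega)$ and $v_0\in V$. Suppose that no $w\in V$ satisfies

$$\int_\Omega B(\nabla v_0)\nabla w\cdot\nabla\varphi=-J'(v_0)\varphi\qquad\forall\varphi\in V. \tag{4.1}$$

Run Algorithm D or N with any nonnegative steps that do not increase $J$. Then $v_0\ne u$, and $u_n^h\to v_0$ in $V$ as $h\to0$, for every fixed $n$.

*Proof.* If $v_0=u$, then $w=0$ solves (4.1). So $v_0\ne u$.

Suppose inductively that $u_n^h\to v_0$, and put $w^h=w(u_n^h)$. Then $B(\nabla u_n^h)\to B(\nabla v_0)$ in $L^{p/(p-2)}$. Testing (2.2) with $\Pi_h\varphi$ shows that any weak limit point of $w^h$ in $V$ would solve (4.1). Hence $\|w^h\|\to\infty$. Since $E(u_n^h)\le C$, inequality (2.6) gives

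$$\|u_{n+1}^h-u_n^h\|^{p-1}\le C/\|w^h\|\to0.\qquad\square$$

We check the hypothesis by the following observation. Let $d=2$, and suppose that $z\in V$ solves $-\operatorname{div}(a\nabla z)=1$, where $a$ lies between two positive constants. Assume that near some boundary point $\Omega$ is a sector and $a=a(\theta)$ in polar coordinates. Let $\nu^2$ and $\Theta>0$ be the first Dirichlet eig\-enpair of $-(a\Theta')'=\nu^2a\Theta$, and suppose that $0<\nu<1$.

The function $y(r)=\int az\Theta\,d\theta$ is bounded and solves

$$y''+y'/r-\nu^2y/r^2=-\int\Theta\,d\theta.$$

Hence $y=c_1r^\nu-c_2r^2$ with $c_2>0$. The maximum principle gives $y\ge0$, so $c_1>0$. Morrey's inequality gives $z=o(r^{1-2/p})$. Therefore no such $z$ exists if

$$\nu\le1-2/p. \tag{4.2}$$

**Example 1.** Let $\Omega$ be the L-shaped domain, $f=1$ and $v_0=0$. Then (4.1) reads $-\epsilon\Delta w=1$, and $\nu=2/3$ at the re-entrant corner. For $p\ge6$, every fixed iterate of either algorithm tends to zero under refinement.

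**Example 2.** Consider Algorithm D with $\Omega=(-1,1)^2$, $f=1$ and the hat function of slope $L>0$,

$$v_0=\frac L{\sqrt2}\,(1-|x_1|-|x_2|)_+.$$

Put $\kappa=L^{p-2}/(\epsilon+L^{p-2})$. If $w$ solves (4.1), then $z=w+\kappa v_0$ solves $-\operatorname{div}(a(\nabla v_0)\nabla z)=1$.

At $(0,-1)$ the weight takes the values $\epsilon$, $\epsilon+L^{p-2}$, $\epsilon$ on sectors of angles $\pi/4$, $\pi/2$, $\pi/4$. Matching the value and flux of $\sin\nu\theta$ with those of a multiple of $\cos\nu(\pi/2-\theta)$ gives

$$\nu=\frac4\pi\arctan\sqrt{\frac{\epsilon}{\epsilon+L^{p-2}}},$$

the checkerboard exponent (compare [11]). For any $p>2$ and $\epsilon>0$, condition (4.2) holds when $L$ is large. For $L=1$ and the value $\epsilon=10^{-4}$ used in [10], it holds for all $p\ge2.03$.

Thus the constant in [10, Theorem 1] cannot be independent of $h$, even on a square with a constant load.

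**Remark 1.** We do not decide whether Algorithm D is mesh-independent when the domain is convex, the load is bounded and $v_0=0$ all at once, as in the first experiment of [10]. Nor do we know whether the exponent in Theorem 3 is optimal for bounded loads. Genericity in the sense of Baire says nothing about randomly chosen data.

## 5. EXTENSIONS: TWO MESH-INDEPENDENT ALGORITHMS

### 5.1. A Remedy for $p>2$

Stagnation occurs because nothing controls $w(v)$ in $V$. On a convex polygon, two Poisson solves provide a direction that is controlled.

For $F\in L^p(\Omega)^2$, let $TF\in V_0^h$ solve $\int\nabla TF\cdot\nabla\varphi=\int F\cdot\nabla\varphi$ for all $\varphi\in V_0^h$. On convex domains the Dirichlet Laplacian is an isomorphism $W_0^{1,p}\to W^{-1,p}$ [9]. On convex polygons with quasi-uniform meshes, the Ritz projection is uniformly bounded in $W_0^{1,p}$ [13]. Therefore

$$\|TF\|\le C\|F\|_{L^p}. \tag{5.1}$$

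**Algorithm D′.** Given $u_n$:

- take one step of Algorithm D, with result $v$;
- find $y\in V_0^h$ with $\int\nabla y\cdot\nabla\varphi=-J'(v)\varphi$ for all $\varphi\in V_0^h$;
- compute $z=T(|\nabla y|^{q-2}\nabla y)$;
- obtain $u_{n+1}$ by exact line search from $v$ along $z$.

Up to a constant factor, the added step is the classical steepest descent step for the norm of $V$.

**Theorem 5.** Let $\Omega$ be a convex polygon, $\|f\|_*\le R$ and $\|u_0\|\le R$. Then Algorithm D′ satisfies $e_n\le Cn^{-p/(p-2)}$, with $C$ independent of $h$.

*Proof.* Put $e=J(v)-J(u^h)\le e_n$, and assume $e>0$. By (2.4), $e\le C\|\nabla y\|_{L^q}^q$. By construction and (5.1),

$$-J'(v)z=\|\nabla y\|_{L^q}^q,\qquad\|z\|\le C\|\nabla y\|_{L^q}^{q-1}.$$

A step of length $t\le1$ along $z/\|z\|$ thus lowers $J$ by at least $cte^{1/q}-Ct^2$. Taking $t$ to be a small multiple of $e^{1/q}$ gives $e_{n+1}\le e-ce^{2/q}$. Now apply (3.1). □

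### 5.2. The Case $1<p<2$

For this range, [10, Algorithm 3] uses $B(\xi)=(\epsilon+|\xi|)^{p-2}I$, $\epsilon_0=0$ and exact line search, without a convergence analysis. This algorithm cannot stagnate indefinitely.

**Theorem 6.** Let $1<p<2$, $\|f\|_*\le R$ and $\|u_0\|\le R$. For every $v\in V_0^h$ with $|\nabla v|\le M$, this algorithm satisfies

$$J(u_n)-J(v)\le C(M)\,n^{-2(p-1)/(2-p)}.$$

Consequently, $u_{N_h}^h\to u$ in $V$ for every $(f,v_0)\in V^*\times V$ whenever $N_h\to\infty$.

*Proof.* The middle term of (2.4) is now comparable to $\int(|\nabla v|+|\nabla(v+\varphi)|)^{p-2}|\nabla\varphi|^2$; see [5]. In particular, it is at most $C\|\varphi\|^p$. Hölder's inequality gives $\|\varphi\|\le C\|\varphi\|_{u_n}$. Hence, with $E_n=E(u_n)$,

$$J(u_n)-J(u_{n+1})\ge\max_{\alpha\ge0}\big(\alpha E_n-C\alpha^pE_n^{p/2}\big)\ge cE_n^{q/2}.$$

Since $(|\nabla u_n|+|\nabla v|)^{p-2}\ge c(M)(\epsilon+|\nabla u_n|)^{p-2}$, we also have

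$$J(u_n)-J(v)\le E_n^{1/2}\|v-u_n\|_{u_n}-c(M)\|v-u_n\|_{u_n}^2\le C(M)E_n.$$

Apply (3.1) with $s=q/2-1$ to $J(u_n)-J(v)$, for as long as this quantity is positive. This proves the estimate.

Now take $v=I_h\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Then $\limsup J(u_{N_h}^h)\le J(\varphi)$. By density, $u_{N_h}^h$ is a minimizing sequence, and uniform convexity of $V$ gives strong convergence. □
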